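# A Note on the Parametric Linear Complementarity Problem over Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem $w=Mz+q+\lambda p$, $z\in C$, $w\in C^*$, $\langle z,w\rangle=0$, $\lambda\ge0$, where $C$ is a proper cone in $\mathbb R^n$, $n\geq2$. We determine all pairs $(C,M)$ for which the solutions are isotone in the order of $C$ for every nonzero $q\in C^*$ and every $p$. A suitable $M$ exists iff $C^*$ is a cone over a product of simplices. If $q=0$ is admitted, $C$ must be simplicial. Thus Danao's exclusion of the origin gains one new cone for each partition of $n-1$ into at least two parts, and no others. For a single $q\ne0$ and every $p$, under Danao's hypothesis $M\in E^*$, we find all isotone problems on irreducible symmetric cones of rank at least two. Under the same hypothesis, there are none on a smooth strictly convex cone of dimension at least three, unless it is ellipsoidal.

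**Key Words.** Parametric linear complementarity problem, isotone solutions, proper cones, singular M-matrices, symmetric cones.

## 1. Introduction

Let $C\subset\mathbb R^n$, $n\ge2$, be a proper cone (closed, convex and pointed, with nonempty interior), and let $C^*$ be its dual. Write $x\preceq y$ when $y-x\in C$. Given $M\in\mathbb R^{n\times n}$ and $r\in\mathbb R^n$, let $S(r)$ be the set of all $z$ with

$$z\in C,\qquad w=Mz+r\in C^*,\qquad \langle z,w\rangle=0. \tag{1}$$

We call $M$ *strongly isotone at* $q\in C^*$ if, for every $p\neq0$,

$$0\le\lambda<\mu,\quad z\in S(q+\lambda p),\quad z'\in S(q+\mu p)\quad\Longrightarrow\quad z\preceq z'.$$

We call $M$ *uniformly isotone* if this holds at every $q\in C^*$, and *almost uniformly isotone* if it holds at every nonzero $q\in C^*$.

For $C=\mathbb R^n_+$, the study of isotone solutions began with a question of Maier (Ref. 1). Cottle (Ref. 2) showed that a P-matrix is uniformly isotone iff it is a Minkowski matrix. Kaneko (Ref. 3) and Megiddo (Ref. 4) treated wider classes of matrices. Danao (Ref. 5) observed that the single point $q=0$ forces $M$ to be a P-matrix. He proved that excluding this point admits exactly one more family, the almost K-matrices, which are singular.

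For other cones, the closest work we know concerns the case $M=I$, where the solution of (1) is the metric projection of $-r$ onto $C$. Isac and Németh (Ref. 6) proved that a proper cone whose projection preserves its order is simplicial. Later work changes the order (Ref. 7) or asks only for monotonicity of the norm (Ref. 8).

One might expect almost uniform isotonicity to force a simplicial cone as well. It does not. Consider

$$C=\{(x,\tau):\|x\|_1\le\tau\},\qquad C^*=\{(a,h):\|a\|_\infty\le h\},\qquad M(x,\tau)=(x,0),$$

where $x,a\in\mathbb R^{n-1}$. For $r=(a,h)$ the solutions are as follows.

(a) $h>0$: $x_i=-\operatorname{sgn}(a_i)(|a_i|-h)_+$ and $\tau=\|x\|_1$.

(b) $h=0$: $x=-a$, and $\tau\ge\|x\|_1$ is arbitrary.

(c) $h<0$: there is no solution.

Let $r=q+\lambda p$ with $0\ne q\in C^*$. While $h\ge0$, each $|x_i|$ is convex in $\lambda$ and vanishes at $\lambda=0$. Hence $|x_i|$ is nondecreasing, and $x_i$ does not change sign. Case (b) can occur only at the last $\lambda$ for which there is a solution. Therefore, for $\lambda<\mu$,

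$$\|x(\mu)-x(\lambda)\|_1=\|x(\mu)\|_1-\|x(\lambda)\|_1\le\tau(\mu)-\tau(\lambda),$$

so $M$ is almost uniformly isotone. For $n=2$ this is Danao's example in other coordinates. For $n\ge3$ the cone is not simplicial.

This paper determines how far the results of Ref. 5 extend beyond the orthant. Section 3 proves Danao's necessary condition on every proper cone. Section 4 gives a criterion for strong isotonicity of $E^*$-matrices and shows that it is very restrictive on curved cones. Section 5 contains the main result, a complete list of the almost uniformly isotone pairs $(C,M)$, with no prior assumption on $M$.

## 2. Definitions and Notation

The symbol $\le$ denotes the coordinatewise order. For a face $F$ of $C$, put $F^\triangle=C^*\cap F^\perp$. If $z\in\operatorname{ri}F$, then $F^\triangle$ is the set of $w\in C^*$ orthogonal to $z$. We often use three elementary facts: $S(tr)=tS(r)$ for $t>0$; the graph of $S$ is closed; and $z\in S(-Mz)$ for every $z\in C$.

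As in Ref. 5, we write $M\in E^*$ if $S(r)=\{0\}$ for all nonzero $r\in C^*$. We write $M\in E$ if in addition $S(0)=\{0\}$, and we put $E'=E^*\setminus E$. Every strictly copositive $M$ belongs to $E$, as does every $M$ for which (1) always has a unique solution.

A *Z-matrix* has nonpositive off-diagonal entries. A *Minkowski matrix* is a Z-matrix with positive principal minors. An *almost K-matrix* is a singular Z-matrix whose proper principal submatrices are Minkowski. We use these standard facts (Ref. 9, Chapter 6).

(M1) A Minkowski matrix has a nonnegative inverse.

(M2) A Z-matrix $A$ is Minkowski if $A\xi\le0$ has no nonzero solution $\xi\ge0$.

(M3) A Z-matrix of order at least two is an almost K-matrix iff it is irreducible and has a positive null vector. Its left and right null spaces are then spanned by positive vectors.

## 3. Necessary Conditions for Isotonicity

**Lemma 3.1.** Let $0\ne q\in C^*$. Then $M$ is strongly isotone at $q$ iff

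$$r\in\mathbb R^n,\quad s>0,\quad z\in S(r),\quad z'\in S(r+sq)\quad\Longrightarrow\quad z'\preceq z. \tag{2}$$

**Proof.** ($\Rightarrow$) For small $\varepsilon>0$ put $p=\varepsilon r-q\neq0$ and $\lambda=1/(1+\varepsilon s)$. Then $q+p=\varepsilon r$ and $q+\lambda p=\lambda\varepsilon(r+sq)$. Since $\lambda<1$, we get $\lambda\varepsilon z'\preceq\varepsilon z$. Divide by $\varepsilon$ and let $\varepsilon\to0$.

($\Leftarrow$) Since $0\in S(0)$, condition (2) gives $S(q)=\{0\}$, which settles the case $\lambda=0$. Let $0<\lambda<\mu$, $z\in S(q+\lambda p)$ and $z'\in S(q+\mu p)$. Then $z/\lambda\in S(p+q/\lambda)$ and $z'/\mu\in S(p+q/\mu)$. Hence $z\preceq(\lambda/\mu)z'\preceq z'$. □

**Remark 3.1.** An almost uniformly isotone $M$ belongs to $E^*$, because $S(q)=\{0\}$ whenever $M$ is strongly isotone at $q\ne0$.

The next lemma extends properties of $E'$-matrices found by Danao on the orthant (Ref. 10).

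**Lemma 3.2.** Let $M\in E^*$.

(a) If $r\in C^*$ and $0\neq x\in S(r)$, then $r=0$, $x\in\operatorname{int}C$ and $Mx=0$.

(b) If $M\in E'$, there are $u,v\in\operatorname{int}C$ with $\ker M=\mathbb Ru$ and $\operatorname{range}M=v^\perp$.

**Proof.** (a) By definition $r=0$. If $x\in\partial C$, some nonzero $r'\in C^*$ is orthogonal to $x$, and then $x\in S(r')$, which is impossible. So $x$ is interior. The vector $Mx\in C^*$ is orthogonal to $x$ and is therefore zero.

(b) By (a), $\ker M$ contains some $u\in\operatorname{int}C$ and no nonzero point of $\partial C$. Every plane through $0$ and $u$ contains such a point, so $\ker M=\mathbb Ru$. If $r=Mx\in C^*$, then $0\ne tu-x\in S(r)$ for large $t$, so $r=0$. Thus the hyperplane $\operatorname{range}M$ meets $C^*$ only at $0$, and it has a normal $v\in\operatorname{int}C$. □

**Definition 3.1.** Put $\Omega=\mathbb R^n$ if $M\in E$, and $\Omega=\{r:\langle v,r\rangle>0\}$ if $M\in E'$.

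The set $\Omega$ is open and convex and contains $C^*\setminus\{0\}$. If $M\in E'$ and (1) holds, then $\langle v,r\rangle=\langle v,w\rangle\ge0$. So in both cases $S(r)\neq\emptyset$ implies $r\in\overline\Omega$.

**Lemma 3.3.** If $M\in E^*$, then $S$ is locally bounded on $\Omega$, and $S(r)\ne\emptyset$ for every $r\in\Omega$.

**Proof.** Suppose $r_i\to r\in\Omega$, $z_i\in S(r_i)$ and $\|z_i\|\to\infty$. Along a subsequence, $z_i/\|z_i\|$ tends to a nonzero point of $S(0)$. Hence $M\in E'$, and the limit is interior by Lemma 3.2(a). For large $i$ in the subsequence, $z_i\in\operatorname{int}C$, so $Mz_i+r_i=0$ and $\langle v,r_i\rangle=0$. This contradicts $r\in\Omega$.

Existence follows by the usual degree argument (Ref. 11, Chapter 2). The set $S(r)$ is the zero set of $\Phi_r(z)=z-\Pi_C(z-Mz-r)$, where $\Pi_C$ is the metric projection. Take $d\in\operatorname{int}C^*$. The only zero of $\Phi_d$ is $0$, and $\Phi_d$ is the identity near $0$. The zeros remain bounded as the parameter runs over the segment $[d,r]\subset\Omega$. So $\Phi_r$ has degree one on a large ball. □

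**Lemma 3.4.** Let $M\in E^*$, and let $z\preceq z'$ be distinct points of $S(r)$. Then $M\in E'$, $z'\in\operatorname{int}C$ and $r\notin\Omega$.

**Proof.** Put $x=z'-z\in C$, $w=Mz+r$ and $w'=Mz'+r$. Then $0\le\langle w',x\rangle=-\langle w',z\rangle\le0$ and $Mx+w=w'$. Hence $x\in S(w)$. Lemma 3.2(a) gives $w=0$, $x\in\operatorname{int}C$ and $Mx=0$. Thus $M\in E'$, the point $z'=z+x$ is interior, and $r=-Mz\in v^\perp$. □

**Theorem 3.1.** Let $M\in E^*$ be strongly isotone at some nonzero $q\in C^*$. Then one of the following holds.

(a) $M\in E$, $M$ is nonsingular, and (1) has a unique solution for every $r$.

(b) $M\in E'$, $M$ has rank $n-1$, and (1) is solvable exactly on the half-space $\overline\Omega$. The solution is unique on $\Omega$, and $S(r)$ is a half-line for $r\in\partial\Omega$.

**Proof.** Fix $r\in\Omega$. By Lemma 3.3, solutions for $r+sq$ have a limit point $z^-\in S(r)$ as $s\downarrow0$, and solutions for $r-sq$ have a limit point $z^+\in S(r)$. By (2), $z^-\preceq z\preceq z^+$ for all $z\in S(r)$. Lemma 3.4 gives $z^-=z^+$, so $S(r)$ is a single point.

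Let $M\in E$ and $Mx=0$. For $z\in\operatorname{int}C$ and small $t$ we have $z+tx\in S(-Mz)$, so $x=0$.

Let $M\in E'$ and $r\in v^\perp$. Then (1) forces $w=0$. So $S(r)$ is the intersection of $C$ with a line parallel to $u$, which is a half-line. □

On the orthant these are the two alternatives, P-matrix and $P_1^*$-matrix, of Theorems 3.2 and 3.3 of Ref. 5.

## 4. Strong Isotonicity

**Theorem 4.1.** Let $M\in E^*$ and $0\ne q\in C^*$. Then $M$ is strongly isotone at $q$ iff both of the following hold.

(a) $S(r)$ is a single point for every $r\in\Omega$.

(b) $q\in MF+F^\triangle$ for every face $F$ of $C$, where $F=C$ is omitted if $M\in E'$.

**Proof.** ($\Rightarrow$) Theorem 3.1 gives (a). For (b), take $z\in\operatorname{ri}F$ and $r=-Mz$. For $s>0$ we have $r+sq\in\Omega$. Let $z_s$ be the solution there, with slack $w_s$. By (2), $0\preceq z_s\preceq z$, so both $z_s$ and $z-z_s$ lie in $F$.

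The points $z_s$ are bounded. Every limit point as $s\downarrow0$ lies in $S(r)$ and is $\preceq z$, so it equals $z$ by Lemma 3.4. Hence $z_s\in\operatorname{ri}F$ for small $s$, and $w_s\in F^\triangle$. Finally, $sq=M(z-z_s)+w_s$.

($\Leftarrow$) Let $z\in S(r)$, with slack $w$, and let $s>0$. Since $r+sq\in\Omega$, by (a) it suffices to find one $z'\in S(r+sq)$ with $z'\preceq z$. We use induction on the dimension of the face $F$ with $z\in\operatorname{ri}F$.

If $F=C$ and $M\in E'$, replace $z$ by the point $z-tu\in\partial C$, $t>0$, which also lies in $S(r)$. Otherwise write $q=Mx+y$ with $x\in F$ and $y\in F^\triangle$. As long as $t\ge0$ and $z-tx\in F$, the point $z-tx$ lies in $S(r+tq)$, with slack $w+ty$. Either we reach $t=s$, or we first reach a smaller face and apply the induction hypothesis. □

On the orthant, (b) contains the inequalities $M_{JJ}^{-1}q_J\ge0$ of Refs. 2 and 5. Applied to an extreme ray $\mathbb R_+z$ of any cone, it gives

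$$q=\tau Mz+y,\qquad \tau\ge0,\quad y\in C^*,\quad\langle y,z\rangle=0. \tag{3}$$

**Theorem 4.2.** If $M\in E^*$ and $C$ is not polyhedral, then the points at which $M$ is strongly isotone lie in a hyperplane through the origin.

**Proof.** Let $\Sigma$ be the set of these points other than $0$, and suppose that $\Sigma$ spans $\mathbb R^n$. Choose distinct unit vectors $z_i$ on extreme rays with $z_i\to z\in\partial C$. For $q\in\Sigma$ write $q=\tau_iMz_i+y_i$ as in (3).

The $\tau_i$ are bounded. Otherwise $-Mz$ is a limit point of $y_i/\tau_i$ and so lies in $C^*$, and then $z\in S(-Mz)$ contradicts Lemma 3.2(a).

We have $\langle q,z_i\rangle=\tau_i\langle Mz_i,z_i\rangle$, and $\langle q,z\rangle>0$ for some $q\in\Sigma$. Hence $\langle Mz,z\rangle>0$. It follows that, for every $q\in\Sigma$,

$$y_i\to y=q-\frac{\langle q,z\rangle}{\langle Mz,z\rangle}Mz.$$

Let $d$ be a limit point of $d_i=(z_{i+1}-z_i)/\|z_{i+1}-z_i\|$. It is a unit vector orthogonal to $z$. Since $\langle y_i,d_i\rangle\ge0\ge\langle y_{i+1},d_i\rangle$, we get $\langle y,d\rangle=0$. Thus every $q\in\Sigma$ is orthogonal to the nonzero vector

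$$d-\frac{\langle Mz,d\rangle}{\langle Mz,z\rangle}z,$$

a contradiction. □

Call $C$ *smooth and strictly convex* if all nonzero proper faces of $C$ and of $C^*$ are rays. Call $C$ *ellipsoidal* if it is a cone over an ellipsoid.

**Theorem 4.3.** Let $n\ge3$, and let $C$ be smooth and strictly convex. If some $M\in E^*$ is strongly isotone at some nonzero $q\in C^*$, then $C$ is ellipsoidal.

**Proof.** Each nonzero $z\in\partial C$ is orthogonal to a unique unit vector $w(z)\in\partial C^*$. The map $w$ is a homeomorphism between the sets of unit vectors in $\partial C$ and in $\partial C^*$. Let $\pi$ be the orthogonal projection onto $H=q^\perp$. By (3),

$$\pi Mz\in-\mathbb R_+\,\pi w(z)\qquad\text{whenever $w(z)$ is not parallel to $q$}. \tag{4}$$

Suppose that $q\in\partial C^*$, and let $z_0\in\partial C$ be the unit vector orthogonal to $q$. Choose a unit vector $d$ orthogonal to $q$ and $z_0$. Since $C^*$ is smooth, there are points of $\partial C^*$ approaching $q$ with limiting direction $d$, and others with limiting direction $-d$. Passing to the limit in (4) gives $\pi Mz_0\in\mathbb R_+d\cap\mathbb R_+(-d)$. So $Mz_0\in\mathbb Rq$, and $z_0\in S(tq)$ for large $t$. This contradicts $M\in E^*$. Hence $q\in\operatorname{int}C^*$.

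The section $B=\{z\in C:\langle q,z\rangle=1\}$ is now a smooth convex body in a translate of $H$, with outer normal $-\pi w(z)$. The kernel of $\pi M$ is a line through a point $b\in B$. For $M\in E$ this follows from Theorem 3.1 and from Theorem 4.1(b) with $F=C$. For $M\in E'$ the kernel is $\mathbb Ru$, since $q\notin v^\perp$. Therefore $N=\pi M|_H$ is injective. By (4), $N(z-b)$ is a nonnegative multiple of the outer normal at each boundary point $z$ of $B$.

If $b$ were a boundary point of $B$, we could approach it along the boundary with opposite limiting directions $\pm d$, and this would give $Nd=0$. So $b\in\operatorname{ri}B$.

Let $\gamma$ be the gauge of $B-b$. It is $C^1$ on $H\setminus\{0\}$, and $\nabla\gamma(x)$ is a positive multiple of $Nx$. Euler's identity gives $\langle Nx,x\rangle>0$ and $\nabla\log\gamma=Nx/\langle Nx,x\rangle$. Hence $\phi=\log\gamma-\frac12\log\langle Nx,x\rangle$ satisfies

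$$\nabla\phi(x)=\frac{(N-N^T)x}{2\langle Nx,x\rangle}.$$

Take orthonormal $x_1,x_2\in H$. Along the circle $x=x_1\cos t+x_2\sin t$, the derivative of $\phi$ has the constant sign of $\langle(N-N^T)x_1,x_2\rangle$. By periodicity this number is zero. Thus $N=N^T$, $\phi$ is constant, and $B$ is an ellipsoid. □

In particular, on the $\ell_p$-cones with $n\ge3$, $1<p<\infty$ and $p\ne2$, no $E^*$-matrix is strongly isotone at any nonzero point.

We turn to the second-order and semidefinite cones. Let $C=C^*$ be the cone of squares of a simple Euclidean Jordan algebra $V$ of rank at least two, so that $n\ge3$. Give $V$ the trace inner product, and write $e$ for the unit and $P$ for the quadratic representation. We use the spectral theorem and the following facts (Ref. 12, Chapters III and IV).

For an idempotent $f$, put $V_j(f)=\{x:f\circ x=jx\}$. The faces of $C$ are the sets $F=C\cap V_1(f)$, and $F^\triangle=C\cap V_0(f)$. For $f\neq0$, the algebra $V_1(f)$ is simple. If $\{f_i\}$ is a Jordan frame, there is an element $h\in V_{1/2}(f_1)\cap V_{1/2}(f_2)$ with $h^2=f_1+f_2$. Then

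$$f(t)=\cos^2t\,f_1+\sin^2t\,f_2+\sin t\cos t\,h$$

is a primitive idempotent orthogonal to the remaining $f_i$. For $a=\sum a_if_i$ we have

$$f(t)\circ a=a_1\cos^2t\,f_1+a_2\sin^2t\,f_2+\tfrac12(a_1+a_2)\sin t\cos t\,h. \tag{5}$$

If $0<t<\pi/2$, this is a multiple of $f(t)$ only when $a_1=a_2$. Consequently,

$$f\circ a\in\mathbb Rf\ \text{ for all primitive idempotents } f\quad\Longrightarrow\quad a\in\mathbb Re. \tag{6}$$

**Lemma 4.1.** Let $L:V\to V$ be linear, with $Lf\in\operatorname{span}\{f,e\}$ for every primitive idempotent $f$. Then $Lx=\alpha x+\langle c,x\rangle e$ for some $\alpha\in\mathbb R$ and $c\in V$.

**Proof.** The element $Le=\sum Lf_i$ lies in the span of every Jordan frame, so $Le\in\mathbb Re$ by (6). In a given frame write $Lf_i\in\alpha_if_i+\mathbb Re$. Summing over $i$ shows that the $\alpha_i$ are equal. By the spectral theorem, $Lx\in\operatorname{span}\{x,e\}$ for every $x$. So every nonzero vector is an eigenvector of the map induced on $V/\mathbb Re$, and that map is scalar. □

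**Theorem 4.4.** Let $C$ be the cone of squares of $V$, and let $0\ne q\in C$. A linear map $M$ belongs to $E^*$ and is strongly isotone at $q$ iff $q\in\operatorname{int}C$ and

$$Mz=\alpha\left(P(q)z+\langle P(q^{1/2})c,z\rangle\,q\right),$$

where $\alpha>0$ and $c\in V$ satisfies

$$1+\langle c,f\rangle>0\ \text{ for all idempotents }f\ne e,\qquad 1+\langle c,e\rangle\ge0. \tag{7}$$

Such an $M$ belongs to $E'$ iff $1+\langle c,e\rangle=0$. It is strongly isotone at no nonzero point outside the ray through $q$.

**Proof.** If $q$ is interior, then $T=P(q^{-1/2})$ is a self-adjoint automorphism of $C$ with $Tq=e$. Replacing $(M,q)$ by $(TMT,e)$ preserves all the properties in question. For $q=e$ the stated form is $Mz=\alpha(z+\langle c,z\rangle e)$.

($\Rightarrow$) For each primitive idempotent $f$, relation (3) gives

$$f\circ q=\tau\,f\circ Mf\qquad\text{for some }\tau\ge0. \tag{8}$$

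*Step 1: $q$ is interior.* Otherwise $q=\sum q_if_i$ with $q_1=0<q_2$. By (5) and (8), for small $t\ne0$ the element $f(t)\circ Mf(t)$ is a positive multiple of

$$\operatorname{sgn}(t)\left(\sin t\,f_2+\tfrac12\cos t\,h\right).$$

Letting $t\to0$ from both sides gives $f_1\circ Mf_1=0$, that is, $Mf_1\in V_0(f_1)$. Then $f_1\in S(s(e-f_1))$ for large $s$, contrary to $M\in E^*$.

We may now take $q=e$. By (8), $Mf\in\mathbb Rf+V_0(f)$ for every primitive $f$.

*Step 2: $Mf\in\operatorname{span}\{f,e\}$ for every primitive $f$.* In rank two this is immediate, since $V_0(f)=\mathbb R(e-f)$. Let the rank be at least three. We claim that every primitive $f'$ orthogonal to $f$ satisfies

$$\langle Mf,f'\rangle=\langle Mf,f\rangle\qquad\text{or}\qquad f'\circ Mf\in\mathbb Rf'. \tag{9}$$

Put $g=f+f'$, and let $\pi$ be the orthogonal projection onto $V_1(g)$. For a primitive idempotent $b\in V_1(g)$ we have $\pi V_0(b)=\mathbb R(g-b)$, so $\pi Mb\in\operatorname{span}\{b,g\}$. By Lemma 4.1,

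$$\pi Mx=\beta x+\langle c',x\rangle g\qquad\text{on }V_1(g).$$

Here $\beta=\langle Mf,f\rangle-\langle Mf,f'\rangle$.

Suppose $\beta\ne0$. Theorem 4.1(b) provides $x\in V_1(g)$ with $e-Mx\in V_0(g)$. Then $\pi Mx=g$, so $x$ is a nonzero multiple of $g$. Hence $Mg\in\mathbb Re+V_0(g)$, and $f'\circ Mg\in\mathbb Rf'$. Subtracting $f'\circ Mf'\in\mathbb Rf'$ proves (9).

Now write $Mf=\sum a_if_i$ in a frame containing $f$, and let $f_1,f_2$ be any two other members of the frame. Suppose $a_1\ne a_2$. For $f'=f(t)$ with $0<t<\pi/2$, the second alternative of (9) fails by (5). The first cannot hold for all these $t$, because $\langle Mf,f(t)\rangle=a_1\cos^2t+a_2\sin^2t$. Thus $a_1=a_2$, which completes Step 2.

*Step 3: the inequalities.* By Lemma 4.1, $Mz=\alpha z+\langle c'',z\rangle e$. In (3) with $z=f$ primitive, we have $\tau>0$ and $y=\tau\alpha(e-f)$. So $\alpha\ge0$. Since $\operatorname{rank}M\ge n-1\ge2$ by Theorem 3.1, $\alpha>0$. Put $c=c''/\alpha$.

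If $1+\langle c,f\rangle\le0$ for an idempotent $f$, then $f\neq0$ and

$$-Mf/\alpha=-(1+\langle c,f\rangle)f-\langle c,f\rangle(e-f)\in C.$$

Since $f\in S(-Mf)$, Lemma 3.2(a) gives $f=e$ and $Me=0$. This proves (7).

($\Leftarrow$) We may take $q=e$ and $\alpha=1$. Suppose $r\in C$ and $0\ne z\in S(r)$. Let $\zeta$ be the largest eigenvalue of $z$, with primitive idempotent $f_1$. From $\langle w,f_1\rangle=0$ we get

$$\zeta+\langle c,z\rangle=-\langle r,f_1\rangle\le0.$$

But $z/\zeta$ is a convex combination of nonzero idempotents. By (7), $z=\zeta e$ and $1+\langle c,e\rangle=0$. Then $w=Mz=0$, so $r=0$. Hence $M\in E^*$, and $M\in E'$ exactly when $1+\langle c,e\rangle=0$.

Next let $r$ be arbitrary, with $-r=\sum a_if_i$. Let $z\in S(r+se)$ and put $t=s+\langle c,z\rangle$. Then $w=z+r+te$, so $z$ is the projection of $-r-te$ onto $C$. Thus

$$z=\sum(a_i-t)_+f_i,\qquad s=t-\sum(a_i-t)_+\langle c,f_i\rangle.$$

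The last expression is continuous and piecewise linear in $t$. Its slopes have the form $1+\langle c,f\rangle$ with $f$ idempotent, so they are nonnegative. A larger $s$ therefore requires a larger $t$, and (2) follows.

Finally, let $M$ be strongly isotone at $q'\ne0$. Since $f\circ Mf\in\mathbb Rf$ for all primitive $f$, (8) and (6) give $q'\in\mathbb Re$. □

For example, on the semidefinite cone with $q=I$, the singular maps of Theorem 4.4 are the positive multiples of $X\mapsto X-\operatorname{tr}(RX)I$, where $R$ is positive definite with trace one.

## 5. Almost Uniform Isotonicity

A *generator matrix* of a polyhedral cone $C$ is a matrix $G\in\mathbb R^{n\times m}$ whose columns $g_1,\dots,g_m$ consist of one nonzero vector from each extreme ray.

**Theorem 5.1.** Let $C$ be any proper cone in $\mathbb R^n$, $n\ge2$, and let $M\in\mathbb R^{n\times n}$. Then $M$ is almost uniformly isotone iff $C$ is polyhedral and has a generator matrix $G$ for which $A=G^TMG$ satisfies one of the following.

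(a) $m=n$, and $A$ is a Minkowski matrix.

(b) $m=n$, and $A$ is an almost K-matrix.

(c) $m=n+k-1$ for some $k\ge2$, and $A=A_1\oplus\dots\oplus A_k$. Each $A_j$ is an almost K-matrix of order at least two with zero row sums and zero column sums. The sum of the columns of $G$ belonging to a block is the same for all $k$ blocks.

**Proof.** ($\Rightarrow$) By Remark 3.1, $M\in E^*$. By Theorem 4.2, $C$ is polyhedral. Start with any generator matrix.

For $i\ne j$ choose $q\in C^*$ with $\langle q,g_i\rangle=0<\langle q,g_j\rangle$. Write $q=\tau Mg_j+y$ as in (3). Taking inner products with $g_j$ and with $g_i$ gives $\tau A_{jj}>0$ and $\tau A_{ij}\le0$. So $A$ is a Z-matrix with positive diagonal.

Let $M\in E$. If $0\ne\xi\ge0$ and $A\xi\le0$, then $z=G\xi$ is nonzero and $-Mz\in C^*$. This is impossible, since $z\in S(-Mz)$. By (M2), $A$ is Minkowski. Then $m=\operatorname{rank}A\le n$, which gives (a).

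Let $M\in E'$. Since $u$ and $v$ are interior, $u=G\alpha$ and $v=G\beta$ with positive vectors $\alpha$ and $\beta$. Then $A\alpha=0$ and $\beta^TA=0$.

Form the digraph with arc weights $-\beta_iA_{ij}\alpha_j$ for $i\ne j$, omitting arcs of weight zero. At each vertex the entering and leaving weights agree, so the same holds for every set of vertices. Hence each connected component is strongly connected. After reordering, $A=A_1\oplus\dots\oplus A_k$ with irreducible blocks, each having a positive null vector. The blocks have order at least two because the diagonal is positive. By (M3), they are almost K-matrices.

Rescale the columns of $G$ so that $\alpha$ is the all-ones vector, and let $\mathbf 1_j$ be the indicator vector of the $j$th block. Since $A\mathbf 1_j=0$ and $G^T$ is injective, $G\mathbf 1_j$ is a nonzero point of $C\cap\ker M$. Rescale each block of columns by a common factor so that $G\mathbf 1_j=u$. Now $\ker G\subset\ker A=\operatorname{span}\{\mathbf 1_1,\dots,\mathbf 1_k\}$, and therefore

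$$\ker G=\Big\{\sum c_j\mathbf 1_j:\ \sum c_j=0\Big\}. \tag{10}$$

Thus $m=n+k-1$. If $k=1$, we have (b). If $k\ge2$, then $A^T=G^TM^TG$ annihilates every $\mathbf 1_i-\mathbf 1_j$. So the column sums of each block vanish, and we have (c).

($\Leftarrow$) In cases (a) and (b), regard $A$ as a single block. In all cases the sum of the generators in a block is an interior point of $C$.

Let $0\ne q\in C^*$, $s>0$, $z\in S(r)$ and $z'\in S(r+sq)$, with slacks $w$ and $w'$. The vector $d=sG^Tq$ is nonnegative, and it is nonzero on every block. Write $z=G\xi$ and $z'=G\xi'$ with $\xi,\xi'\ge0$. Put $\eta=\xi'-\xi$, so that

$$A\eta=G^Tw'-G^Tw-d.$$

Suppose that $\eta$ has a positive coordinate in some block, and let $J$ be the set of all such indices in that block. For $i\in J$ we have $\xi_i'>0$, hence $\langle g_i,w'\rangle=0$. Since $A$ is a block diagonal Z-matrix,

$$A_{JJ}\eta_J\le(A\eta)_J\le-d_J.$$

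If $A_{JJ}$ is Minkowski, (M1) gives $\eta_J\le0$, a contradiction. Otherwise $J$ is a whole singular block. Multiplying by its positive left null vector gives $d_J=0$, again a contradiction. Hence $\eta\le0$ and $z'\preceq z$. Lemma 3.1 completes the proof. □

**Corollary 5.1.** Let $C$ be a proper cone in $\mathbb R^n$, $n\ge2$.

(a) There is an almost uniformly isotone $M$ on $C$ iff $C^*$ is linearly isomorphic to a cone over a product of simplices. Up to linear isomorphism, there is exactly one such $C$ for each partition of $n-1$.

(b) $M$ is uniformly isotone iff case (a) of Theorem 5.1 holds. In particular, $C$ must then be simplicial.

**Proof.** (a) In cases (a) and (b) of Theorem 5.1, $C^*$ is a cone over one simplex, and every simplicial cone occurs.

In case (c), let the blocks have orders $m_1,\dots,m_k$, so that $\sum(m_j-1)=n-1$. Let $W\subset\mathbb R^m$ be the subspace on which the $k$ block sums are equal. By (10), $G^T$ maps $\mathbb R^n$ isomorphically onto $W$ and maps $C^*$ onto $W\cap\mathbb R^m_+$. This is the cone over a product of simplices of dimensions $m_1-1,\dots,m_k-1$.

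Conversely, let $k\ge2$ and $m_j\ge2$ be given, with $\sum(m_j-1)=n-1$. Choose an isomorphism $G^T:\mathbb R^n\to W$, and let $C$ be generated by the columns of $G$. Each of the $m$ coordinates defines a different facet of $W\cap\mathbb R^m_+$, so $G$ is a generator matrix. Also (10) holds.

Take any blocks $A_j$ as in case (c), for instance $A_j=m_jI-\mathbf 1\mathbf 1^T$. Both $A$ and $A^T$ vanish on $\ker G$. Hence $A=G^TMG$ for a unique $M$, and this $M$ is almost uniformly isotone.

Different partitions give nonisomorphic cones, because the blocks are the minimal sets of extreme rays contained in no proper face.

(b) In cases (b) and (c) we have $u\in S(0)$, while $0\in S(p)$ for $0\ne p\in C^*$. So isotonicity fails at $q=0$. In case (a), $M\in E$ and solutions are unique by Theorem 3.1. Then $S(\lambda p)=\lambda S(p)$ gives isotonicity at $q=0$. □

**Remark 5.1.** Cases (a) and (b) of Theorem 5.1 are the matrices of Cottle and Danao in the coordinates of a simplicial cone. Case (c) has no counterpart on the orthant. The example of Section 1 corresponds to the partition $n-1=1+\dots+1$. The way in which singular irreducible blocks produce a product of simplices is classical. It appears in Coxeter's theorem on polytopes with nonobtuse dihedral angles (Ref. 13) and in Vinberg's treatment of nonsymmetric Cartan matrices (Ref. 14).

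**Remark 5.2.** If the whole boundary of $C^*$ is excluded, and not only the origin, no restriction on $C$ remains. The matrix $M=0$ satisfies (2) for every $q\in\operatorname{int}C^*$ on every proper cone. The same example shows that the hypothesis $M\in E^*$ cannot be dropped from Theorems 4.2–4.4.
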